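# Maximal Support Recovery in Mixture Models with Many Sparse Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a uniform mixture of $\ell$ product distributions on $\mathbb R^n$ with sparse parameter vectors, and ask what can be learned about their supports from a number of samples polynomial in $\ell$. For Gaussian mixtures the answer is exact: a function of the family of supports can be learned from polynomially many samples if and only if it depends only on the inclusion-maximal supports. We recover the maximal supports from $\ell^{O(1)}\log n$ samples in time $\ell^{O(1)}n\log n$, at every sparsity and with no separation assumption beyond a fixed lower bound $\delta$ on the magnitudes of the nonzero entries. The previous guarantee for this problem was exponential in $\ell$. The algorithm also applies to Laplace, Cauchy, Poisson and uniform mixtures. For Gaussians of variance $\sigma^2$ whose mean entries have magnitude at most $\sigma$, we show that the optimal exponent of $\ell$ is $\sigma/\delta$ up to logarithmic factors.

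## 1 Introduction

A mixture model describes data that come from several unlabeled subpopulations. Most of the theory concerns either *density estimation* or *parameter estimation*, and the two behave very differently when the number of components $\ell$ is large. Mixtures of identity-covariance Gaussians can be learned in total variation in polynomial time (Tuan and Hiep, 2026). In contrast, estimating their means takes superpolynomially many samples at separation $o(\sqrt{\log\ell})$ (Regev and Vijayaraghavan, 2017).

When the parameter vectors are sparse, one may only want to know which features are active together. Mazumdar and Pal (2022) formalized two versions of this task. *Exact* support recovery asks for the support of every component. *Maximal* support recovery asks for the supports that are not properly contained in another. Their sample bounds are logarithmic in the dimension, but for mixtures of distributions both are at least exponential in $\ell$.

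This leads to the following question. *How much of the poset of supports can be learned at a cost polynomial in $\ell$?* Vectors with different supports may be a constant distance apart, so general parameter estimation cannot supply a polynomial bound. We show that the maximal supports, introduced as a relaxation of exact recovery, are precisely the part that can be learned.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathsf{supp}(\mathbf v)=\{i:\mathbf v_i\ne0\}$, $\|\cdot\|$ for the Euclidean norm, $\triangle$ for symmetric difference and $\mathsf{TV}$ for total variation distance. Throughout, $\ell,n\ge2$ and $0<\gamma\le1/2$. Implicit constants are absolute unless stated otherwise. An *estimator* of $f(\theta)$ is a possibly randomized function of one draw $x\sim\mathbf P(\theta)$ whose expectation is $f(\theta)$ for every allowed $\theta$.

Running times count real arithmetic operations. A call to a one-dimensional estimator or sampler costs one unit. Eigendecompositions and linear programs have polynomial cost.

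### 1.2 Formal Problem Statements

Let $\{\mathbf P(\theta)\}_{\theta\in\Theta}$ be a known family of distributions on $\mathbb R$. We assume that $0\in\Theta$ and that $|\theta|\ge\delta$ for all other $\theta\in\Theta$. Let $\mathcal V=\{\mathbf v^{(1)},\dots,\mathbf v^{(\ell)}\}$ be an unknown multiset of $k$-sparse vectors in $\Theta^n$. A sample is obtained by drawing a hidden uniform label $J\in[\ell]$ and then
$$\mathbf x_i\sim\mathbf P(\mathbf v^{(J)}_i)\quad\text{independently for }i\in[n].$$
The *Gaussian model* is the case $\mathbf P(\theta)=\mathcal N(\theta,\sigma^2)$.

The *support family* $\mathcal F(\mathcal V)$ is the set of supports of the vectors in $\mathcal V$, without multiplicities. Its inclusion-maximal members form $\mathsf{Maximal}(\mathcal V)$.

**Definition 1** (Mazumdar and Pal, 2022). *Maximal support recovery* is the task of returning $\mathsf{Maximal}(\mathcal V)$. *Exact support recovery* is the task of returning all $\ell$ supports.

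### 1.3 Discussion on Our Results and Other Related Works

**Mixtures of Distributions.** Theorem 1 achieves maximal support recovery with $\ell^{C}\log(n/\gamma)$ samples and $n\ell^{C}\log(n/\gamma)$ operations. The constant $C$ depends only on the one-dimensional family. The algorithm of Mazumdar and Pal (2022) estimates products of up to $\ell$ squared coordinates. Its sample bound contains the factor $\delta^{-4\ell}$, and it examines up to $(\ell k)^\ell$ sets. We are not aware of an earlier polynomial bound, even for inefficient algorithms.

**Mixtures of Gaussians.** Put $\Gamma=\sigma/\delta\ge2$. For entries of magnitude at most $\sigma$, the best possible exponent lies between $\Omega(\Gamma/\log\Gamma)$ and $O(\Gamma\log^4\Gamma)$ (Theorems 2 and 3). For unbounded entries we obtain $O(\Gamma^2\log^5\Gamma)$, which we do not know to be optimal. Theorem 4 shows that *any* two support families with the same maximal members have realizations that need superpolynomially many samples to distinguish.

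Azizyan et al. (2013) and Verzelen and Arias-Castro (2017) study feature selection with two components. Pham et al. (2026) give Wasserstein rates for sparse means with a fixed number of components. The polynomial-time learner of Tuan and Hiep (2026) returns an improper sampler, and does not address supports. Kalavasis et al. (2026) learn parameters when the characteristic function of the components decays slowly, which excludes Gaussians. Gandikota et al. (2021) and Li and Mazumdar (2026) recover supports from designed queries.

**Population Recovery.** The closest positive result is the polynomial-time algorithm of De, Saks and Tang (2016) for noisy population recovery, which builds on Lovett and Zhang (2015). There every entry takes one of two known values, and the whole population can be recovered. Here the nonzero entries are unknown reals. Theorem 4 shows that full recovery then becomes impossible at polynomial cost.

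**Main Technical Contribution.** We replace each support by a random subset of it, whose low-order marginals can be estimated without bias. Zero coordinates are never included, while nonzero coordinates are erased with unknown probabilities. We tune the erasures to a coarse location of the component so that they are rare. Every true support is then a heavy atom of the resulting distribution, and every atom lies below a true support. Thus the maximal heavy atoms are exactly $\mathsf{Maximal}(\mathcal V)$.

Several ingredients are adapted from earlier work.

- Extending and pruning a list is due to Dvir et al. (2012).
- Estimating marginals weighted by a localizing event follows Lovett and Zhang (2015).
- The coarse locations are found with the implicit tensor method of Liu and Li (2022) and Diakonikolas and Kane (2024). Gaussian counterparts of Lemmas 4 and 5 appear in Tuan and Hiep (2026, Proposition 2.1 and Theorem 8.3).
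- Lemma 2 combines frequent-set search (Agrawal and Srikant, 1994), approximate inclusion–exclusion (Kahn et al., 1996) and $\ell_1$ decoding for incoherent matrices (Donoho et al., 2006).
- The lower bounds use moment matching, as in Wu and Yang (2020). Aragam and Tai (2022) obtain a superpolynomial rate similar to Theorem 4 for separating two nonparametric components.

**Organization.** Section 2 states two combinatorial lemmas. Section 3 treats maximal support recovery, and Section 4 gives the converse. Detailed proofs are in Appendix A, the proofs for Section 2 are in Appendix B, and two standard facts are in Appendix C.

## 2 Preliminaries

**Definition 2.** A family of subsets of $\mathcal C\subseteq[n]$ is a *valid list for $\mathcal C$* if it contains $\mathsf{supp}(\mathbf v)\cap\mathcal C$ for every $\mathbf v\in\mathcal V$, and each of its members is contained in the support of some $\mathbf v\in\mathcal V$.

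The maximal members of a valid list for $[n]$ are exactly $\mathsf{Maximal}(\mathcal V)$. The first lemma lets us work on few coordinates at a time.

**Lemma 1.** *Suppose that for every $\mathcal C$ with $|\mathcal C|\le4L^2+1$, a procedure using at most $\mathsf T$ samples and operations returns at most $L$ sets, which form a valid list for $\mathcal C$ with probability at least $0.9$. Then a valid list for $[n]$ of size at most $2L$ can be found with probability $1-\gamma$, using $O(\mathsf TL^2\log(n/\gamma))$ samples and $n\,\mathsf{poly}(\mathsf T,L)\log(n/\gamma)$ operations.*

For a parameter $\eta\in(0,1]$, fixed in Section 3, define
$$\beta=\frac{\eta^2}{256},\qquad h=\Big\lceil8\ln\frac2\beta\Big\rceil,\qquad\alpha=\frac1{32h}.$$
A *subcube* is a family $Q=\{X\subseteq[d]:X\cap I=P\}$, where $P\subseteq I\subseteq[d]$. The second lemma computes the mass of any subcube from low-order marginals, provided the measure is concentrated on few small sets.

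**Lemma 2.** *Let $M\ge2$, and let $\pi$ be a nonnegative measure on the subsets of $[d]$ with*
$$\sum_X\pi(X)^\alpha\le M,\qquad\sum_X\pi(X)^{1/2}e^{\beta|X|}\le M.\tag{1}$$
*Put $\mu(S)=\sum_{X\supseteq S}\pi(X)$. There are $\tau=M^{-O(h)}$ and $D=O(h\log M)$ such that the following holds. Given access to numbers $\widehat\mu(S)$ within $\tau$ of $\mu(S)$ for all $|S|\le D$, one can compute $\pi(Q)$ for any given subcube $Q$ to within $1/(4M)$, with probability at least $0.9$, in time $d^{O(1)}M^{O(h)}$.*

## 3 Maximal Support Recovery

### 3.1 Mixtures of Distributions

Our assumption concerns only the one-dimensional family.

**Assumption 1.** There are $\eta\in(0,1]$, $\Lambda\ge2$ and $\psi:\Theta\to[-1,1]$, with $\psi(0)=0$ and $|\psi(\theta)|\ge\eta$ for $\theta\ne0$, such that:

1. From one draw of $\mathbf P(\theta)$ we can generate three independent $\pm1$ variables with mean $\psi(\theta)$.
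2. For every $c\in[-1,1]$ there is $\phi_c:\Theta\to[0,1]$ with
$$\phi_c(0)=1,\qquad\phi_c(\theta)^\alpha\le\frac\alpha{64}(\psi(\theta)-c)^2\quad(\theta\ne0),\tag{2}$$
such that $\phi_c$ and $\phi_c\psi$ have estimators with second moment at most $\Lambda$.

**Lemma 3.** *Assumption 1 holds, with constants depending only on the family, for:*

1. *any location family whose characteristic function has no real zero, such as the Gaussian, Laplace and Cauchy families;*
2. *the Poisson family with mean $\theta$, when $\Theta$ is bounded;*
3. *the uniform distributions on $[\theta,b]$, when $b$ is known and $\Theta\subset(-\infty,b)$ is bounded.*

**Additional Notations.** Fix a set $\mathcal C$ of $d$ coordinates and identify it with $[d]$. Let $\mathbf u^{(j)}=(\psi(\mathbf v^{(j)}_i))_{i\in[d]}$. By Assumption 1, each sample yields sign vectors $\mathbf b,\mathbf b',\mathbf b''$. Given $J=j$, all their entries are independent and each vector has mean $\mathbf u^{(j)}$. For a sufficiently large absolute constant $N_0$, put
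$$r=2+\sqrt{512\ln(4\ell^2)},\qquad\Xi=e^{r^2/8},\qquad N=\max(\ell^2,N_0),\qquad M=\ell N^2\Xi.$$
Thus $M=\ell^{O(1)}$.

An *$r$-cover* is a list $\mathbf c^{(1)},\dots,\mathbf c^{(N)}\in[-1,1]^d$ with a member within distance $r$ of every $\mathbf u^{(j)}$. The *cell* $s(\mathbf b)$ is the index of the member nearest to $\mathbf b$, with ties broken by index. Write $a_j(s)=\Pr[s(\mathbf b)=s\mid J=j]$.

**Lemma 4.** *For every $r$-cover and all $j,s$, we have $a_j(s)\le\Xi\exp(-\|\mathbf u^{(j)}-\mathbf c^{(s)}\|^2/16)$.*

**Lemma 5.** *If $d\le e^{\sqrt N/4}$, an $r$-cover can be found with probability at least $0.98$ using $\mathsf{poly}(\ell,d)$ samples and operations.*

Now fix a cell $s$ with center $\mathbf c$. Let $Y_j$ be the random set that contains each $i\in[d]$ independently with probability $1-\phi_{\mathbf c_i}(\mathbf v^{(j)}_i)$. Since $\phi_c(0)=1$, we always have $Y_j\subseteq\mathsf{supp}(\mathbf v^{(j)})$. We record $Y_j$ through its difference from the guess $B_s=\{i:|\mathbf c_i|\ge\eta/2\}$, and define
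$$\pi_s(X)=\frac1\ell\sum_{j=1}^\ell a_j(s)\Pr[Y_j\triangle B_s=X].\tag{3}$$
We cannot sample from $\pi_s$, but we can estimate its low-order marginals.

> **Algorithm 1** (Compute a valid list for $\mathcal C$)
>
> 1. Find an $r$-cover using Lemma 5.
> 2. For each cell $s$, start from the list $\{\emptyset\}$. For $i=1,\dots,d$:
>    - replace each listed $P$ by $P$ and $P\cup\{i\}$;
>    - estimate $\pi_s\{X:X\cap[i]=P\}$ for each listed $P$ using Lemma 2;
>    - keep the sets whose estimate is at least $1/(2M)$.
> 3. Return $P\triangle B_s$ for all cells $s$ and all surviving $P$.

**Lemma 6.** *Suppose that Assumption 1 holds and $d\le e^{\sqrt N/4}$. Algorithm 1 can be run with $d^{O(1)}\ell^{O(h\log\Lambda)}$ samples and operations so that it returns at most $4M$ sets, which form a valid list for $\mathcal C$ with probability at least $0.9$.*

At a high level, the proof compares two rates. For a component at distance $\rho$ from the center, the sums in (1) grow exponentially in $\rho^2$. Its weight in the cell decays exponentially in $\rho^2$ by Lemma 4, and the constants in (2) make the decay win. Lemmas 1 and 6 together give the main theorem.

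**Theorem 1.** *Under Assumption 1, there is an algorithm that achieves maximal support recovery with probability at least $1-\gamma$ using*
$$m=\ell^{O(\log(2/\eta)\log\Lambda)}\log(n/\gamma)$$
*samples and $nm$ operations, for every sparsity $k\le n$.*

**Corollary 1.** *If the $\ell$ supports are pairwise incomparable, for instance distinct and of equal size, the same bounds hold for exact support recovery.*

### 3.2 Mixtures of Gaussians

In the Gaussian model, the dependence on $\Gamma=\sigma/\delta\ge2$ can be made explicit.

**Theorem 2.** *In the Gaussian model, the conclusion of Theorem 1 holds with*
$$m=\ell^{O(\Gamma^2\log^5\Gamma)}\log(n/\gamma).$$
*If all entries have magnitude at most $\sigma$, it holds with*
$$m=\ell^{O(\Gamma\log^4\Gamma)}\log(n/\gamma).$$

The second exponent is optimal up to logarithmic factors.

**Theorem 3.** *Let $K=\lfloor\Gamma\rfloor$, $\ell\ge4K$, $t=\lfloor\log\ell/\log(4K)\rfloor$ and $n\ge k\ge Kt$. In the Gaussian model with entries of magnitude at most $\sigma$, maximal support recovery with probability $2/3$ requires at least*
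$$\tfrac13(4/e)^{Kt}=\tfrac13\,\ell^{\Omega(\Gamma/\log\Gamma)}$$
*samples.*

The construction uses two interlaced regular polygons on a circle in $\mathbb R^K$. Every vertex of the first lies on a coordinate hyperplane, and no vertex of the second does. Their low-order moments agree, and taking products makes them harder to distinguish.

## 4 Recovery Beyond the Maximal Supports

**Theorem 4.** *Fix $n$, $\delta$, $\sigma$ and two distinct nonempty families $\mathcal F,\mathcal F'$ of subsets of $[n]$ with the same maximal members. There is $c>0$ such that, for all sufficiently large $\ell$, there are multisets $\mathcal V,\mathcal V'$ of $\ell$ vectors with the following properties:*

1. *all nonzero entries lie in $[\delta,2\delta]$;*
2. *$\mathcal F(\mathcal V)=\mathcal F$ and $\mathcal F(\mathcal V')=\mathcal F'$;*
3. *the two Gaussian mixtures are within total variation distance $\ell^{-c\log\log\ell}$.*

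The idea is that a zero entry can be imitated by an integer combination of nonzero entries. A vector with a non-maximal support can therefore be hidden among vectors with a larger support.

**Corollary 2.** *Consider the Gaussian model with fixed $\sigma,\delta$ and $\Theta=\{0\}\cup\{\theta:|\theta|\ge\delta\}$. A function of $\mathcal F(\mathcal V)$ can be recovered with probability $2/3$ from $\mathsf{poly}(\ell,n)$ samples, for all $\mathcal V$, if and only if it is a function of $\mathsf{Maximal}(\mathcal V)$.*

In particular, the minimal supports and the number of distinct supports both require superpolynomially many samples.

## Appendix A. Detailed Proofs

### A.1 Mixtures of Distributions

**Proof of Lemma 3.** We first give a general criterion. Suppose that $\psi_0:\Theta\to[-1,1]$ vanishes at $0$ and has modulus at least $\eta_0>0$ elsewhere. Suppose also that each power $\psi_0^a$ has an estimator $G_a$ whose second moment is bounded over $\Theta$, and that $|G_1|,|G_2|,|G_3|\le K_0$ for some $K_0\ge1$.

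Put $\kappa=1/(7K_0)$, $\psi=\kappa\psi_0$ and $\eta=\kappa\eta_0$. Given $x$, output $(b_1,b_2,b_3)\in\{\pm1\}^3$ with probability
$$\frac18\Big(1+\sum_{\emptyset\ne T\subseteq[3]}\kappa^{|T|}G_{|T|}(x)\prod_{a\in T}b_a\Big)\ge0.$$
Averaging over $x$ gives $\prod_a(1+b_a\psi(\theta))/2$. This proves part 1 of Assumption 1.

For $0<\zeta<1$, a shifted and rescaled Chebyshev polynomial $W_\zeta$ of degree $O(\zeta^{-1/2}\log(2/\eta))$ has all its roots in $[\zeta,1]$ and satisfies
$$W_\zeta(0)=1,\qquad|W_\zeta|\le\eta\sqrt\alpha/16\ \text{ on }[\zeta,1].$$
Let $c'$ be a point of $\{u:\eta\le|u|\le1\}$ nearest to $c$, and set
$$g=(1-\psi/c')\,W_{\eta^2}(\psi^2),\qquad\phi_c=g^{2/\alpha}.\tag{4}$$
Here $2/\alpha=64h$ is an even integer. For $\theta\ne0$ we have $|\psi-c'|\le2|\psi-c|$, so $|g|\le\sqrt\alpha|\psi-c|/8\le1$. This gives (2). Both $\phi_c$ and $\phi_c\psi$ are polynomials in $\psi_0$ whose degrees and coefficients are bounded uniformly in $c$. Part 2 follows.

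It remains to choose $\psi_0$ for each family.

1. For a location family with characteristic function $\widehat p$, take $\psi_0=(1-\sin\theta/\theta)/2$. Then $\psi_0^a=\int e^{\mathrm i\omega\theta}d\nu_a(\omega)$ for a finite signed measure $\nu_a$ on $[-a,a]$. The function $\operatorname{Re}\int e^{\mathrm i\omega x}\widehat p(\omega)^{-1}d\nu_a(\omega)$ is a bounded estimator of it.
2. For the Poisson family, take $\psi_0=1-e^{-\theta/3}$. The estimator $(1-a/3)^x$ of $e^{-a\theta/3}$ has bounded second moment, and is itself bounded for $a\le3$.
3. For the uniform family, take $\psi_0$ proportional to $\theta$. The $a$-th moment is a polynomial of degree exactly $a$ in $\theta$, so $\theta^a$ has a polynomial estimator. It is bounded because $x$ is. ∎

**Proof of Lemma 4.** Write $\mathbf u=\mathbf u^{(j)}$, $\mathbf c=\mathbf c^{(s)}$ and $\rho=\|\mathbf u-\mathbf c\|$. The claim is trivial if $\rho\le r$. Otherwise, let $\mathbf c'$ be a center within $r$ of $\mathbf u$. The event $s(\mathbf b)=s$ implies
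$$2\langle\mathbf b-\mathbf u,\mathbf c-\mathbf c'\rangle\ge\rho^2-r^2.$$
Since $\|\mathbf c-\mathbf c'\|\le\rho+r$, Hoeffding's inequality bounds its probability by $e^{-(\rho-r)^2/8}$. Finally, $(\rho-r)^2\ge\rho^2/2-r^2$. ∎

**Proof of Lemma 5.** We add the coordinates one at a time. Appending a zero to each member of an $(r-1)$-cover gives an $r$-cover in one more dimension. It therefore suffices to turn an $r$-cover into an $(r-1)$-cover using fresh samples. We describe this step in dimension $d$.

*Step 1: learning a tensor for each cell.* Fix a cell $s$ with center $\mathbf c$. Put $\mathbf z_j=\mathbf u^{(j)}-\mathbf c$ and $w_j=a_j(s)/\ell$. By Lemma 4,
$$\sum_jw_je^{\|\mathbf z_j\|^2/16}\le\Xi.\tag{5}$$
Define
$$\Phi_i(\mathbf z)=\bigotimes_{a\le i}(1,\mathbf z_a/8)\in\mathbb R^{2^i},\qquad T_s=\sum_jw_j\,\Phi_d(\mathbf z_j)\,(1,\mathbf u^{(j)})^\top.$$
Given $J=j$, the vector $\Phi_i(\mathbf b'-\mathbf c)$ has mean $\Phi_i(\mathbf z_j)$. Its second moment matrix is a tensor product of matrices
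$$\begin{pmatrix}1&z/8\\z/8&(z^2+v)/64\end{pmatrix},\qquad0\le v\le1,$$
where $z$ runs over the entries of $\mathbf z_j$. Each factor has norm at most $1+z^2/32$: subtracting it from $(1+z^2/32)I$ leaves a matrix with nonnegative diagonal and determinant. Hence every $P$ with at most $2\ell$ orthonormal rows satisfies
$$\mathbb E\big[\|P\Phi_i(\mathbf b'-\mathbf c)\|^2\mid J=j\big]\le2\ell\,e^{\|\mathbf z_j\|^2/32}.\tag{6}$$

We construct matrices $P_i$ with at most $\ell$ orthonormal rows, starting from $P_0=1$. Let $\widetilde P=P_{i-1}\otimes I_2$ and
$$\Sigma=\sum_jw_j\big(\widetilde P\Phi_i(\mathbf z_j)\big)\big(\widetilde P\Phi_i(\mathbf z_j)\big)^\top.$$
This is the expectation of
$$\mathbf 1[s(\mathbf b)=s]\,\big(\widetilde P\Phi_i(\mathbf b'-\mathbf c)\big)\big(\widetilde P\Phi_i(\mathbf b''-\mathbf c)\big)^\top,$$
whose mean squared Frobenius norm is at most $4\ell^2\Xi$ by (5) and (6). A symmetrized sample mean therefore estimates $\Sigma$ to within $\epsilon$ in norm, with any prescribed inverse-polynomial failure probability, from $\mathsf{poly}(\ell,d,1/\epsilon)$ samples. Let the rows of $R_i$ be the top $\ell$ eigenvectors of this estimate, or all of them if there are fewer. Put $P_i=R_i\widetilde P$. We store only the $R_i$, which suffices to apply $P_i$ to product vectors in polynomial time.

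Since $\Sigma$ has rank at most $\ell$, Weyl's inequality shows that each discarded unit eigenvector $\mathbf e$ satisfies $\mathbf e^\top\Sigma\mathbf e\le2\epsilon$. At most $\ell$ are discarded. So the losses
$$g_{ji}=\|\widetilde P\Phi_i(\mathbf z_j)\|^2-\|P_i\Phi_i(\mathbf z_j)\|^2$$
satisfy $\sum_jw_jg_{ji}\le2\ell\epsilon$. The squared residuals $e_{ji}=\|\Phi_i(\mathbf z_j)\|^2-\|P_i\Phi_i(\mathbf z_j)\|^2$ obey
$$e_{ji}=(1+\mathbf z_{ji}^2/64)\,e_{j,i-1}+g_{ji},$$
and hence $e_{jd}\le e^{\|\mathbf z_j\|^2/64}\sum_ig_{ji}$. By Cauchy–Schwarz and (5),
$$\|T_s-P_d^\top P_dT_s\|_F\le\sqrt{d+1}\sum_jw_j\sqrt{e_{jd}}\le\sqrt{2\ell d(d+1)\Xi\epsilon}.$$

Finally, $P_dT_s$ is the expectation of $\mathbf 1[s(\mathbf b)=s]\,P_d\Phi_d(\mathbf b'-\mathbf c)(1,\mathbf b'')^\top$. Its mean squared Frobenius norm is at most $2\ell(d+1)\Xi$. Thus, at polynomial cost and with any prescribed inverse-polynomial failure probability, we obtain implicit estimates $\widehat T_s$ with
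$$\sum_s\|\widehat T_s-T_s\|_F\le\frac1{16\ell\sqrt d}.\tag{7}$$

*Step 2: computing posterior means.* Take a fresh sample and let $s=s(\mathbf b)$. Draw independent signs $\xi_i$ with conditional means $(\mathbf b'_i-\mathbf c^{(s)}_i)/8$. Given $J=j$ and $s$, these signs are independent with means $\mathbf z_{ji}/8$. With $\chi=\bigotimes_i(1,\xi_i)$, it follows that
$$\chi^\top T_s=f\cdot(1,\bar{\mathbf u})^\top,\qquad f=2^d\Pr[s,\xi],\qquad\bar{\mathbf u}=\mathbb E[\mathbf u^{(J)}\mid s,\xi].$$
Let $\widehat{\mathbf u}$ be the last $d$ entries of $\chi^\top\widehat T_s$ divided by the first, or zero if the first vanishes.

Put $\vartheta=\|\chi^\top(\widehat T_s-T_s)\|/f$. The vectors $2^{-d/2}\chi$ form an orthonormal basis, so Cauchy–Schwarz bounds $\mathbb E\vartheta$ by the left side of (7). Except with probability $1/(4\ell)$, we therefore have $\vartheta\le1/(4\sqrt d)$. In that case
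$$\|\widehat{\mathbf u}-\bar{\mathbf u}\|\le\frac{\vartheta(1+\sqrt d)}{1-\vartheta}\le1.$$

*Step 3: posterior means are accurate.* Draw $J'$ independently from the conditional law of $J$ given $(s,\xi)$. Two sign distributions with means $m,m'$ have Bhattacharyya coefficient at most $e^{-(m-m')^2/8}$. Also, $\sum_s\sqrt{a_j(s)a_{j'}(s)}\le1$. Hence
$$\Pr[J=j,J'=j']\le\sum_{s,\xi}\sqrt{\Pr[j,s,\xi]\Pr[j',s,\xi]}\le\frac1\ell e^{-\|\mathbf u^{(j)}-\mathbf u^{(j')}\|^2/512}.$$
Thus $\mathbb E\exp(\|\mathbf u^{(J)}-\mathbf u^{(J')}\|^2/512)\le\ell$. By Jensen's inequality, the same bound holds with $\bar{\mathbf u}$ in place of $\mathbf u^{(J')}$. So $\|\mathbf u^{(J)}-\bar{\mathbf u}\|\le r-2$ except with probability $1/(4\ell)$.

For each $j$, a fresh sample therefore produces a point within $r-1$ of $\mathbf u^{(j)}$ with probability at least $1/(2\ell)$. Clipping to $[-1,1]^d$ preserves this. The points from $N$ fresh samples form an $(r-1)$-cover except with probability $\ell e^{-N/(2\ell)}\le\sqrt Ne^{-\sqrt N/2}$.

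Over all $d$ rounds, these failure probabilities sum to at most $\sqrt Ne^{-\sqrt N/4}\le0.01$. We allow another $0.01$ in total for Step 1. ∎

**Proof of Lemma 6.** Condition on having an $r$-cover, and fix a cell $s$ with center $\mathbf c$. Let $w_j,\mathbf z_j$ be as above, $A_j=\mathsf{supp}(\mathbf v^{(j)})\cap\mathcal C$ and $p_{ji}=\phi_{\mathbf c_i}(\mathbf v^{(j)}_i)$. For $i\in A_j$, (2) gives
$$p_{ji}\le p_{ji}^{1/2}\le p_{ji}^\alpha\le\alpha\mathbf z_{ji}^2/64\le1/2.\tag{8}$$

*The measure $\pi_s$ satisfies (1).* By subadditivity of $x\mapsto x^\alpha$, Lemma 4 and (8),
$$\sum_X\pi_s(X)^\alpha\le\sum_jw_j^\alpha\prod_{i\in A_j}(1+p_{ji}^\alpha)\le\sum_j\Xi^\alpha e^{-\alpha\|\mathbf z_j\|^2/16+\alpha\|\mathbf z_j\|^2/64}\le M.$$
Every $i\in A_j\triangle B_s$ has $|\mathbf z_{ji}|\ge\eta/2$, so $\beta|A_j\triangle B_s|\le\|\mathbf z_j\|^2/64$. Moreover, $|Y_j\triangle B_s|\le|A_j\triangle B_s|+|A_j\setminus Y_j|$. Consequently,
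$$\sum_X\pi_s(X)^{1/2}e^{\beta|X|}\le\sum_jw_j^{1/2}e^{\|\mathbf z_j\|^2/64}\prod_{i\in A_j}(1+e^\beta p_{ji}^{1/2})\le\sum_jw_j^{1/2}e^{\|\mathbf z_j\|^2/32}\le M.$$

*Every true support is heavy in some cell.* Given $j$, choose $s$ with $a_j(s)\ge1/N$. By (8) and Lemma 4,
$$\Pr[Y_j=A_j]\ge\exp\Big(-2\sum_{i\in A_j}p_{ji}\Big)\ge e^{-\|\mathbf z_j\|^2/16}\ge\frac1{N\Xi}.$$
Hence $\pi_s(A_j\triangle B_s)\ge1/M$.

*The marginals can be estimated.* Put $f_i=\phi_{\mathbf c_i}$ for $i\in B_s$, and $f_i=1-\phi_{\mathbf c_i}$ otherwise. The marginals of (3) are
$$\mu_s(S)=\sum_jw_j\prod_{i\in S}f_i(\mathbf v^{(j)}_i).$$
Assumption 1 provides estimators $G_i$ of $f_i$ and $G_i'$ of $f_i\psi$, each with second moment at most $4\Lambda$. Here one of the signs from part 1 serves as an estimator of $\psi$.

Given a sample, generate $\mathbf b_i$ as usual for $i\notin S$. For $i\in S$, draw $\mathbf b_i$ uniformly and independently, and put $Z_i=G_i+\mathbf b_iG_i'$. For $e=\pm1$,
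$$\mathbb E\big[Z_i\mathbf 1[\mathbf b_i=e]\mid J=j\big]=f_i(\mathbf v^{(j)}_i)\,\frac{1+e\,\mathbf u^{(j)}_i}2.$$
By conditional independence of the coordinates, $\mathbf 1[s(\mathbf b)=s]\prod_{i\in S}Z_i$ has mean $\mu_s(S)$ and second moment at most $(8\Lambda)^{|S|}$.

Let $\tau,D$ be as in Lemma 2. By Lemma 7 and a union bound, one batch of $d^{O(1)}M^{O(h\log\Lambda)}$ samples estimates every $\mu_s(S)$ with $|S|\le D$ to within $\tau$, with probability $0.98$. We compute these estimates only when they are requested.

*Conclusion.* Repeat each call to Lemma 2 $O(\log(dM))$ times and take the median. While all answers are accurate, every kept prefix has mass at least $1/(4M)$, and every examined prefix of mass at least $1/M$ is kept. The measures $\pi_s$ together have mass $1$, so at most $4M$ prefixes survive each level. There are thus $O(dM)$ calls, and all are accurate with probability $0.98$.

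Every $A_j$ is then returned. Every returned set is a possible value of some $Y_j$, so it is contained in $A_j$. A run that exceeds the stated budget or list size is stopped and returns nothing. ∎

**Proof of Theorem 1 and Corollary 1.** Let $L=\lceil4M\rceil$. Since $M\le N^{O(1)}$, a large enough $N_0$ ensures that $4L^2+1\le e^{\sqrt N/4}$. Apply Lemma 1 to the procedure of Lemma 6, and return the maximal members of the list. The bounds follow from $L=\ell^{O(1)}$ and $h=O(\log(2/\eta))$. Under the hypothesis of the corollary, $\mathsf{Maximal}(\mathcal V)$ consists of all $\ell$ supports. ∎

### A.2 Mixtures of Gaussians

We rescale so that $\sigma=1$ and $\delta=1/\Gamma$.

**Proof of Theorem 2.** Let $f$ be an entire function of exponential type that is real on $\mathbb R$, and let $Z\sim\mathcal N(0,1)$ be independent of $x$. Then $\operatorname{Re}f(x+\mathrm iZ)$ is an estimator of $f(\theta)$. This follows from the mean value property, since $x-\theta+\mathrm iZ$ is rotationally invariant. We use this estimator for $f\in\{\phi_c,\phi_c\psi\}$. In both cases below, the signs are generated as in Lemma 3, with $\kappa$ an absolute constant.

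*Unbounded entries.* Take $\psi=\kappa(1-\sin\theta/\theta)/2$, for which $\eta$ can be taken of order $\delta^2$. Since $\psi\ge0$, we may replace $W_{\eta^2}(\psi^2)$ in (4) by $W_\eta(\psi)$. Then $f$ is a polynomial in $\psi$ of degree $p=O(\Gamma\log^2\Gamma)$. All its nonzero roots have modulus at least $\eta$, so its coefficients have absolute sum $\Gamma^{O(p)}$. As $|\psi(x+\mathrm iZ)|\le e^{|Z|}$, we can take
$$\Lambda=\Gamma^{O(p)}e^{O(p^2)},\qquad\log\Lambda=O(\Gamma^2\log^4\Gamma).$$

*Bounded entries.* Here we may take $\Theta=\{0\}\cup\{\delta\le|\theta|\le1\}$. Let $\psi=\kappa\sin\theta$ and $\eta=\kappa\delta/2$. The powers of $\sin\theta$ are trigonometric polynomials, so they have bounded estimators.

Let $\theta'\in\Theta\setminus\{0\}$ minimize $|\psi(\theta')-c|$. Since $\psi'\ge\kappa/2$ on $[-1,1]$, every nonzero $\theta\in\Theta$ satisfies
$$|1-\theta/\theta'|\le\frac2{\kappa\delta}|\psi(\theta)-\psi(\theta')|\le\frac2\eta|\psi(\theta)-c|.$$
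Hence
$$\phi_c(\theta)=\big[(1-\theta/\theta')\,W_{\delta^2}(\theta^2)\big]^{2/\alpha}$$
satisfies (2). This is a polynomial in $\theta$ of degree $p=O(\Gamma\log^2\Gamma)$, whose coefficients have absolute sum $\Gamma^{O(p)}$. Therefore $|f(\zeta)|\le\Gamma^{O(p)}(1+|\zeta|)^pe^{|\zeta|}$ for complex $\zeta$. Since $|\theta|\le1$, we can take
$$\Lambda=(\Gamma p)^{O(p)},\qquad\log\Lambda=O(\Gamma\log^3\Gamma).$$

In both cases $\log(2/\eta)=O(\log\Gamma)$, and Theorem 1 gives the result. ∎

**Proof of Theorem 3.** Let $\mathbf v(\omega)=(\sin(\omega-\pi i/K))_{i\in[K]}$, so that $\|\mathbf v(\omega)\|^2=K/2$. Define
$$\mathcal U_0=\{\mathbf v(\pi a/K):a\in[2K]\},\qquad\mathcal U_1=\{\mathbf v(\pi(a+\tfrac12)/K):a\in[2K]\}.$$
Every vector in $\mathcal U_0$ has a zero entry, and no vector in $\mathcal U_1$ has one. All nonzero entries have magnitude at most $1$ and at least $\sin(\pi/(2K))\ge1/K\ge\delta$.

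A polynomial of degree less than $2K$ in $\mathbf v(\omega)$ is a trigonometric polynomial of degree less than $2K$. Its average over any $2K$ equally spaced angles is its constant term. By Lemma 8, the Gaussian mixtures $F_0,F_1$ of $\mathcal U_0,\mathcal U_1$ satisfy
$$\mathsf{TV}(F_0,F_1)^2\le\sum_{a\ge2K}\frac{(K/2)^a}{a!}\le4^{-2K}e^{2K}.$$

Let $\mathcal V_+$ be the union of the products $\mathcal U_{e_1}\times\dots\times\mathcal U_{e_t}$ with an even number of factors $\mathcal U_0$. Let $\mathcal V_-$ be the union of the remaining products. Each has $2^{t-1}(2K)^t\le\ell$ vectors, and only $\mathcal V_+$ has a vector with support $[Kt]$.

The two mixtures differ by $2^{1-t}(F_1-F_0)^{\otimes t}$. Their total variation distance is therefore
$$\mathsf{TV}(F_0,F_1)^t\le(e/4)^{Kt}.$$
Padding both with zero coordinates and zero vectors does not increase this distance. Distinguishing them with probability $2/3$ from $m$ samples requires $m(e/4)^{Kt}\ge1/3$. ∎

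### A.3 Recovery Beyond the Maximal Supports

**Proof of Theorem 4.** Let $D=\lfloor\log_2\ell/(4n)\rfloor$, and let $\Delta$ be the forward difference operator with step $\delta/D$. For every polynomial $p$ of degree at most $D$, Newton's formula gives
$$p(0)=\sum_{a=0}^D\binom{-D}a\Delta^ap(\delta)=\int p\,d\lambda.$$
Here $\lambda$ is a signed measure on $[\delta,2\delta]$ with integer weights. Their absolute values sum to at most
$$\sum_{a\le D}\binom{D+a-1}a2^a\le2^D\binom{2D}D\le8^D.$$

Each $A\in\mathcal F\triangle\mathcal F'$ is properly contained in a common maximal member $A^*$. Let $\lambda_A$ be the product of unit masses at $\delta$ on $A$, copies of $\lambda$ on $A^*\setminus A$, and unit masses at $0$ elsewhere. Let $\nu_A$ be the unit mass at $\delta\mathbf 1_A$ minus $\lambda_A$. Then $\nu_A$ annihilates all polynomials of degree at most $D$. All its atoms other than $\delta\mathbf 1_A$ are vectors with support $A^*$.

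Put
$$\nu=\sum_{A\in\mathcal F\setminus\mathcal F'}\nu_A-\sum_{A\in\mathcal F'\setminus\mathcal F}\nu_A.$$
This measure has integer weights and total mass zero, so its positive and negative parts are multisets of equal size. Add to both the vector $\delta\mathbf 1_A$ for every $A\in\mathcal F\cap\mathcal F'$. Their support families are now exactly $\mathcal F$ and $\mathcal F'$. Their common size is at most $2^n(2+8^{Dn})$, which is at most $\ell$ for large $\ell$. Repeat a common vector to reach size $\ell$.

The resulting multisets have equal moments through degree $D$, and all their vectors have squared norm at most $4\delta^2n$. By Lemma 8,
$$\mathsf{TV}^2\le\sum_{a>D}\frac{(4\delta^2n/\sigma^2)^a}{a!}=e^{-(1-o(1))D\ln D}.$$
Since $n$ is fixed and $D$ has order $\log\ell$, the theorem follows. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 1 and Lemma 3. If the function is not determined by the maximal members, it takes different values on some pair $\mathcal F,\mathcal F'$ as in Theorem 4. For that fixed $n$, recovering it requires at least $\frac13\ell^{c\log\log\ell}$ samples. ∎

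## Appendix B. Missing Proofs from Section 2

**Proof of Lemma 1.** Fix $O(L^2\log(n/\gamma))$ independent batches of samples and random seeds. For a set $\mathcal C$, run the procedure on every batch, and let $\mathcal L(\mathcal C)$ consist of the sets returned by more than half of the runs. Then $|\mathcal L(\mathcal C)|\le2L$, and $\mathcal L(\mathcal C)$ is valid whenever more than half of the runs are. By Hoeffding's inequality and a union bound, with probability $1-\gamma$ this holds for all $\mathcal C$ of size at most $4L^2+1$. We may therefore choose these sets adaptively.

We maintain a valid list $\mathcal L_i$ for $[i]$ of size at most $2L$, and a set $\mathcal C_i\subseteq[i]$ of size at most $4L^2$, such that
$$A\cap\mathcal C_i\subseteq A'\ \Longrightarrow\ A\subseteq A'\qquad\text{for all }A,A'\in\mathcal L_i.\tag{9}$$
Start with $\mathcal L_0=\{\emptyset\}$ and $\mathcal C_0=\emptyset$.

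At step $i+1$, let $\mathcal E=\{A,\ A\cup\{i+1\}:A\in\mathcal L_i\}$ and $\mathcal C=\mathcal C_i\cup\{i+1\}$. Property (9) also holds for $\mathcal E$ and $\mathcal C$. In particular, $A\mapsto A\cap\mathcal C$ is injective on $\mathcal E$. Define
$$\mathcal L_{i+1}=\{A\in\mathcal E:A\cap\mathcal C\in\mathcal L(\mathcal C)\}.$$
This list has size at most $2L$ and contains every set $\mathsf{supp}(\mathbf v)\cap[i+1]$. For each member $A$, the set $A\cap\mathcal C$ lies in one of these sets, and so does $A$ by (9). Thus $\mathcal L_{i+1}$ is valid.

To form $\mathcal C_{i+1}$, keep one element of $(A\setminus A')\cap\mathcal C$ for each ordered pair in $\mathcal L_{i+1}$ with $A\not\subseteq A'$. Store the lists as paths in a binary tree, together with their restrictions to $\mathcal C_i$. Each step then costs $\mathsf{poly}(\mathsf T,L)\log(n/\gamma)$. ∎

**Proof of Lemma 2.** Set
$$t=\lceil2\log_2(4M)\rceil,\quad\epsilon=2^{-16th},\quad H=10\cdot2^{8th}M,\quad\tau=\frac{\epsilon^2}{3H^2},\quad D=1+\log_2\frac H{\sqrt\tau}.$$

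**Claim.** *Let $\rho\ge0$ be a measure on $\{0,1\}^{8t}$ with $\sum_y\rho(y)^\alpha\le M$. Suppose its multilinear moments of degree at most $7t$ are known to within $e\ge\epsilon$. Then all values of $\rho$ can be computed to within $2^{15t}e$ in time $2^{O(t)}$.*

*Proof of the claim.* Consider the polynomial of degree $7t$
$$p(z)=\prod_{a=1}^t(1-z/a)\prod_{a=2t+1}^{8t}(1-z/a).$$
It equals $1$ at $0$ and vanishes at the integers in $[1,t]\cup[2t+1,8t]$. For integers $t<z\le2t$,
$$|p(z)|=\binom{z-1}t\binom{2t}z\Big/\binom{8t}z\le2^z4^{-z}\le2^{-t}.$$
Let $\mathbf A_{wy}=p(\operatorname{dist}(w,y))$, where $\operatorname{dist}$ is Hamming distance. Each row of $\mathbf A$ is a polynomial in $y$ of degree at most $7t$, bounded by $1$ on the cube. By Möbius inversion, its multilinear coefficients have absolute sum at most $3^{8t}$. Hence we know $\mathbf A\rho$ entrywise to within $e_1=3^{8t}e$.

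By linear programming, find $\rho'\ge0$ of least total mass such that $\mathbf A\rho'$ is within $e_1$ of this estimate. Put $x=\|\rho'-\rho\|_\infty$. Since $\rho$ is feasible, the mass of $\rho'$ is at most that of $\rho$, and so
$$\|\rho'-\rho\|_1\le2\sum_y\min(\rho(y),x)\le2Mx^{1-\alpha}.$$
The matrix $\mathbf A$ has unit diagonal and other entries of modulus at most $2^{-t}$. Thus
$$x\le2e_1+2^{1-t}Mx^{1-\alpha}.$$
Either $x\le4e_1\le2^{15t}e$, or $x^\alpha\le4M2^{-t}\le2^{-t/2}$, in which case $x\le\epsilon$. This proves the claim.

*The recursion tree.* Let $Q=\{X:X\cap I=P\}$. Give each coordinate an independent uniform label in $[8t]^h$. A node of depth $a\le h$ is a sequence $U=(U_1,\dots,U_a)$ of subsets of $[8t]$, each of size at most $7t$. Let $I_U$ be the set of coordinates whose first $a$ label symbols lie in $U_1,\dots,U_a$ respectively. Define
$$Q_U=\{X:X\cap I\cap I_U=P\cap I_U\}.$$
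At the root, $Q_U=Q$. We estimate $\pi(Q_U)$ from the leaves upward.

*Leaves.* At depth $h$, each coordinate belongs to $I_U$ independently with probability at most $(7/8)^h\le\beta/2$. Therefore
$$\mathbb E\sum_{S\subseteq I_U}2^{|S|}\sqrt{\mu(S)}\le\sum_X\sqrt{\pi(X)}\,(1+\beta)^{|X|}\le M.$$
There are at most $2^{8th}$ leaves. With probability at least $0.9$, the sum inside the expectation is at most $H$ at every leaf. Assume that this holds.

Explore the subsets of $I_U$ starting from $\emptyset$. Retain $S$ if $\widehat\mu(S)\ge2\tau$, and examine all one-element extensions of retained sets. Retained sets have $\mu(S)\ge\tau$, so there are at most $H/\sqrt\tau$ of them, each of size at most $D-1$. Inductively, all queries have size at most $D$. By monotonicity of $\mu$, every set with $\mu(S)\ge3\tau$ is retained.

Use $\widehat\mu(S)$ for retained sets and $0$ for the others. The total absolute error is at most
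$$\sum_{S\subseteq I_U}\min(\mu(S),3\tau)\le\sqrt{3\tau}\,H=\epsilon.$$
The inclusion–exclusion formula
$$\pi(Q_U)=\sum_{P\cap I_U\subseteq S\subseteq I\cap I_U}(-1)^{|S\setminus P|}\mu(S)$$
now gives $\pi(Q_U)$ to within $\epsilon$.

*Internal nodes.* For a node $U$ of depth less than $h$ and $a\in[8t]$, put $y_a(X)=\mathbf 1[X\in Q_{(U,\{a\})}]$. Let $\rho$ be the image of $\pi$ under $y$. By subadditivity, $\sum_y\rho(y)^\alpha\le M$. The moment of $\rho$ indexed by a set $U'$ of size at most $7t$ is $\pi(Q_{(U,U')})$, and $\rho(1,\dots,1)=\pi(Q_U)$.

The claim therefore passes estimates from the children of $U$ to $U$, multiplying the error by at most $2^{15t}$. At the root the error is at most
$$2^{15th}\epsilon=2^{-th}\le\frac1{4M}.$$
The running time is $d^{O(1)}2^{O(th)}=d^{O(1)}M^{O(h)}$. We stop any run that exceeds this budget. ∎

## Appendix C. Technical Lemmas

Both facts below are standard.

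**Lemma 7** (Median of means). *If $\mathbb EZ^2\le V$ and $\tau^2\le V$, then $O(V\tau^{-2}\log(1/\gamma))$ independent copies of $Z$ suffice to estimate $\mathbb EZ$ to within $\tau$ with probability $1-\gamma$.*

*Proof.* By Chebyshev's inequality, the mean of $\lceil4V/\tau^2\rceil$ copies is accurate with probability $3/4$. Take the median of $O(\log(1/\gamma))$ such means. ∎

**Lemma 8** (Moment matching). *Let $\nu,\nu'$ be probability measures on the ball of radius $R$ about the origin, with equal moments through degree $D$. Then*
$$\mathsf{TV}\big(\nu*\mathcal N(0,I),\,\nu'*\mathcal N(0,I)\big)^2\le\sum_{a>D}\frac{R^{2a}}{a!}.$$

*Proof.* Let $f,f'$ be the two densities, $\varphi$ the standard Gaussian density and $\lambda=\nu-\nu'$. By Cauchy–Schwarz,
$$4\,\mathsf{TV}^2\le\int\frac{(f-f')^2}\varphi=\iint e^{\langle\mathbf v,\mathbf v'\rangle}d\lambda(\mathbf v)\,d\lambda(\mathbf v')=\sum_a\frac1{a!}\Big\|\int\mathbf v^{\otimes a}d\lambda\Big\|^2.$$
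The terms with $a\le D$ vanish, and each remaining norm is at most $2R^a$. ∎
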